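\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.3in]{geometry}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\DS}{\mathcal{D}_S}
\newcommand{\DT}{\mathcal{D}_T}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\mathrm{dist}}
\begin{document}
\title{The Price of Covariate Shift Beyond Weight Ratio 1/2}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study how the sample complexity of Domain Adaptation for a fixed target distribution depends on the weight ratio $1/w$ between source and target. We show that weight ratio $1/2$ is a universal threshold, and we determine the worst-case price of passing it. If $m$ examples suffice for error $\epsilon$ at $w=2$, then $O(wm(m\log w+\log(1/\delta)))$ examples suffice for error $2\epsilon$ and confidence $1-\delta$ at every larger $w$. No finite bound follows from learnability at any $w<2$. Our main result is a lower bound that, for fixed $\epsilon$, matches this simultaneously in $m$, $w$ and $\delta$. The squaring of $m$ already occurs with three labels and any fixed $w>2$, and the burden of a bounded shift can grow faster than linearly in $w$. We also show that the exponent of $m$ is at least $3/2$ for binary labels, and that no such threshold exists for running time if injective one-way functions exist.
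\end{abstract}

\section{Introduction}

\subsection{Problem Setting}
Training data often comes from a wider population than the one a classifier will serve. Suppose that a hospital trains a diagnostic rule on a pooled registry, in which its own patients form an unmarked $1/w$ fraction of the records. Every label is correct, but the true rule may be simple on the hospital's patients and complicated elsewhere. This is Domain Adaptation (DA) under a covariate shift with weight ratio $1/w$.

Pagnoni, Gramatovici and Liu \cite{PGL} proved that such a shift costs a factor polynomial in $w$, provided that the concept class is PAC learnable under \emph{every} distribution. For discrete distributions of bounded variance they reduced the dependence to $w^2$ by rejection sampling. They closed by asking for a lower bound on the added data burden that holds for all algorithms, and for an upper bound beyond the discrete case.

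Their rejection sampler calls the underlying learner only on an approximation of the target distribution. This suggests that the distribution-free hypothesis could be weakened to one about the target at hand. If the density ratio were known, learnability under the target would be enough, and the burden would be a factor $O(w)$. We determine how far the hypothesis can be weakened when the source is unknown, and what the burden then becomes.

The hypothesis can be weakened to learnability at $w=2$, and to no smaller $w$. Among problems that can be learned from $m$ examples at $w=2$, the worst-case sample complexity at a larger $w$ is
\begin{equation}\label{eq:main}
\Theta\big(wm\,(m\log w+\log(1/\delta))\big).
\end{equation}
Here the accuracy is fixed and is allowed to double, $\delta$ is the failure probability, and $w$ is bounded away from $2$. Thus enlarging the shift from $2$ to $2.01$ can square the number of examples needed. Enlarging it further can never make the problem unlearnable, and cannot square the number a second time.

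Section 2 fixes the model. Section 3 contains the lower bounds and Section 4 the matching algorithm. Section 5 lists what remains open.

\subsection{Related Work}
For binary classes of finite VC dimension the burden is linear in $w$. A hypothesis consistent with the source sample is consistent with the target sample hidden inside it, so the bounds of Blumer et al.\ \cite{BEHW} apply. Sharp transfer rates are known for VC classes, by Hanneke and Kpotufe \cite{HK}, and for kernel regression, by Ma et al.\ \cite{MPW}. Adil and B{\l}asiok \cite{AB} restrict the densities in place of the labeling function, and note a lower bound linear in the density ratio. We restrict neither the class nor the form of the densities. At $w=1$ our model is the fixed-distribution model of Benedek and Itai \cite{BI}.

A bounded shift can also be viewed as the addition of correctly labeled data. Larsen et al.\ \cite{LPS} study such monotone adversaries for VC classes and ask about efficient learning in distribution-specific settings. Klivans et al.\ \cite{KSTV} show that sandwiching polynomials suffice for distribution-specific learning under heavy additive contamination. They also show that monotone functions need exponentially many examples once half of the data is added. Blanc et al.\ \cite{BLMT} and Blanc and Valiant \cite{BV} use subsampling to turn tolerance of an oblivious adversary into tolerance of an adaptive one with the same budget. Our Lemma~\ref{lem:pass} is in that spirit, but our reduction enlarges the budget.

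The closest lower bound is that of Ben-David and Urner \cite{BU}, which we discuss in Section 3.1. It shows that a problem which is easy without shift can be hard at $w=2$. Our lower bounds concern problems that are \emph{easy} at $w=2$. To our knowledge, neither direction of \eqref{eq:main} appears in these works.

\section{Preliminaries}
\subsection{Definitions}
Let $\X$ be an input space and $\Y$ a label space, and write $[k]=\{1,\dots,k\}$. A \emph{task} consists of a class $\Cc$ of concepts $c:\X\to\Y$ and a target distribution $\DT$ on $\X$. Put $\dist(f,g)=\DT\{x:f(x)\ne g(x)\}$. The error of a hypothesis $h$ on a concept $c$ is $\dist(h,c)$.

\begin{definition}[Bounded shift]
A source distribution $\DS$ is \emph{$w$-bounded} if $\DS(E)\ge \DT(E)/w$ for every event $E$, that is, if the weight ratio of \cite{BU,PGL} is at least $1/w$.
\end{definition}

\noindent Equivalently, $\DS=\frac1w\DT+(1-\frac1w)\mathcal{R}$ for some distribution $\mathcal{R}$. We call a draw \emph{clean} if it comes from the first component. The learner is not told which draws are clean.

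\begin{definition}[Sample complexity]
For a given task, $n_w(\epsilon,\delta)$ is the least $n$, possibly infinite, for which some learner has the following guarantee. For every $c\in\Cc$ and every $w$-bounded $\DS$, given $n$ independent examples $\langle x,c(x)\rangle$ with $x\sim\DS$, it returns a hypothesis of error at most $\epsilon$ with probability at least $1-\delta$.
\end{definition}

\noindent We write $n_w(\epsilon)=n_w(\epsilon,1/4)$. A task is \emph{learnable at $w$} if $n_w(\epsilon)<\infty$ for all $\epsilon>0$.

\subsection{Assumptions}
Learners may be randomized, and they know $\Cc$, $\DT$ and $w$. Our lower bounds therefore hold with unlimited unlabeled target data. They allow arbitrary hypotheses, while the learners we construct output members of $\Cc$. Running time is unrestricted except in Proposition~\ref{prop:time}. As usual, we assume that the events and selections involved are measurable.

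Each example on an infinite domain includes a point $\star$ that has target probability $0$ and is labeled $0$ by every concept. A source can place unused mass there.

\section{How much can a larger shift cost?}

\subsection{Recontextualization of the Known Hard Instance}
The two results from which we start are the following.\\

\noindent\textbf{Pagnoni et al.\ main result} \textit{A class that is efficiently PAC learnable under all distributions is learnable from any $w$-bounded source, with an overhead polynomial in $w$.}\\

\noindent\textbf{Ben-David and Urner main result} \textit{On a finite domain $\X$, adaptation can require $\Omega(\sqrt{|\X|})$ examples, even if $w=2$ and a constant function has target error zero.}\\

Pagnoni et al.\ reconcile these by observing that the hard instance is already hard under its own source distribution. Under its target distribution, however, it is trivial. Its difficulty comes from a source that inflates a few exceptional points until they look like a second population. We isolate this mechanism, which is due to \cite{BU}, in the following lemma. Finite exceptional sets also appear in \cite{BI}.

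\begin{lemma}[Finite exceptions]\label{lem:exc}
Let $w>1$ and let $\DT$ have no atoms. Let $G\subseteq\X\times\Y$ contain the graph of a function $\theta$. Suppose that $\Cc$ contains every function that has its graph in $G$ and differs from $\theta$ at finitely many points. Let $\mu_0$ be the law of $\langle x,\theta(x)\rangle$ for $x\sim\DT$. Let $\mu\ge\mu_0/w$ be a distribution on $G$ whose input marginal has no atom other than $\star$.

Then any learner witnessing $n_w(\epsilon,\delta)\le n$, when given $n$ independent draws from $\mu$, returns $h$ with $\dist(h,\theta)\le\epsilon$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Write $\mu=\frac1w\mu_0+(1-\frac1w)\rho$ and draw $N$ examples from $\rho$. Almost surely their inputs other than $\star$ are distinct. Overwriting $\theta$ with their labels gives a concept $c\in\Cc$ with $\dist(c,\theta)=0$. Let $\mathcal R$ pick one of the $N$ draws uniformly and return its input, and let $\DS=\frac1w\DT+(1-\frac1w)\mathcal R$.

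The learner's guarantee holds for each such pair $(c,\DS)$. After averaging over the pair, its sample can be coupled with a sample from $\mu^n$ so that they agree unless one of the $N$ draws is picked twice. This has probability at most $n^2/N$. Let $N\to\infty$. \qed
\end{proof}

\begin{proposition}\label{prop:thr}
For every $w^*\in(1,2]$ there is a binary task that is learnable at $w$ if and only if $w<w^*$.
\end{proposition}
\begin{proof}
Let $\DT$ be uniform on $[0,1]$ and put $a=w^*-1$. Let $\Cc$ consist of all finite modifications, within $[0,1]$, of $\theta_0=0$ and $\theta_1=\mathbf 1_{[0,a]}$. The source probability of label $1$ is at most $(w-1)/w$ for modifications of $\theta_0$, and at least $a/w$ for those of $\theta_1$. If $w<w^*$, estimating this probability gives error $0$.

If $w\ge w^*$, let $\mu$ have density $1/w$ on $[0,1]\times\{0\}$ and on $[0,a]\times\{1\}$, with its remaining mass at $\star$. Lemma~\ref{lem:exc} applies to $\mu$ with both $\theta_0$ and $\theta_1$. These are at distance $a$, so $n_w(\epsilon)=\infty$ for $\epsilon<a/2$. \qed
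\end{proof}

\subsection{Domain Adaptation on Problems that are Easy at Weight Ratio 1/2}
Theorem~\ref{thm:upper} will show that no task, with any label space, loses learnability after $w=2$. Our main theorem says how much harder a task can nevertheless become.

\begin{theorem}\label{thm:lower}
Fix $\gamma>0$ and $\epsilon\in(0,1/10]$. There is a constant $c_0>0$ such that the following hold for all sufficiently large $m$.
\begin{enumerate}
\item[(a)] There is a task with three labels such that $n_2(0)\le m$ and, for all $w\ge2+\gamma$ and $\delta\le1/4$,
\[ n_w(1/5,\delta)\ge c_0\,wm\,(m+\ln(1/\delta)). \]
\item[(b)] For every $w\ge2+\gamma$ there is a task such that $n_2(\epsilon)\le m$ and, for all $\delta\le1/4$,
\[ n_w(1/5,\delta)\ge c_0\,wm\,(m\ln w+\ln(1/\delta)). \]
A single task, with countably many labels, serves for all $w$ above a constant depending only on $\epsilon$.
\end{enumerate}
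\end{theorem}

The idea is to have exponentially many candidate concepts, each of which can be ruled out by an event of probability about $1/m$. At $w=2$ the source has too little mass to imitate more than a constant number of candidates. The learner lists these and waits $O(m)$ steps for the wrong ones to be ruled out. (Producing a short list first is the approach of list-decodable learning \cite{CSV}.) At a larger $w$ the source can imitate all candidates at once, and the waiting time is multiplied by the logarithm of their number.

\subsubsection{The Construction}
Take integers $d\ge1$ and $k\ge4$, and a countable set $\Theta\subseteq\Y^d$ of \emph{words}. The \emph{pairs of} a word $\theta$ are the $d$ pairs $(i,\theta_i)$. For each word, take a set $F_\theta\subseteq[d]\times\Y$ containing none of its pairs.

The inputs are $\star$ and the triples $(i,u,t)$ with $i\in[d]$, $u\in[k]^\Theta$ and $t\in[0,1]$. Under $\DT$, the variables $i$, $t$ and all coordinates $u_\theta$ are independent and uniform. We identify a word $\theta$ with the function $(i,u,t)\mapsto\theta_i$, so that $\dist$ between words is the relative Hamming distance.

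An example $\langle(i,u,t),y\rangle$ \emph{shows} the pair $(i,y)$. It \emph{refutes} $\theta$ if $u_\theta=1$ and $(i,y)\in F_\theta$. A concept \emph{of type $\theta$} is a function that differs from $\theta$ at finitely many triples and has no example that refutes $\theta$. The class $\Cc$ consists of the concepts of all types.

\begin{lemma}\label{lem:hide}
Let $w\ge2$ and $H\ge4$. Let $\Theta_0,\Theta_1\subseteq\Theta$ be finite sets with $\dist(\theta,\theta')>2/5$ for all $\theta\in\Theta_0$ and $\theta'\in\Theta_1$. Let $V$ be the set of all pairs of words in $\Theta_0\cup\Theta_1$. Assume that:
\begin{enumerate}
\item $|V|\le wd$, and $|V\cap F_\theta|\le2d$ for every $\theta\in\Theta_0\cup\Theta_1$;
\item each of $\Theta_0,\Theta_1$ either has at least $e^H$ words or consists of one word with $F_\theta=\emptyset$.
\end{enumerate}
Then $n_w(1/5,\delta)\ge\frac{wk}{32}(H+\ln(1/\delta))$ for all $\delta\le1/4$.
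\end{lemma}
\begin{proof}
Let $\mu$ show each pair of $V$ with probability $1/(wd)$, with $u$ and $t$ independent and uniform, and put its remaining mass at $\star$. For $\theta\in\Theta_0\cup\Theta_1$, define $\mu_\theta$ by its density with respect to $\mu$:
\[
r_\theta=\begin{cases}
0&\text{on examples that refute $\theta$,}\\
k/(k-1)&\text{on other examples that show a pair in $F_\theta$,}\\
1&\text{elsewhere.}
\end{cases}
\]
Given the pair shown, $r_\theta$ has mean $1$, so $\mu_\theta$ is a distribution. Lemma~\ref{lem:exc} applies to $\theta$ and $\mu_\theta$, with $G$ the set of examples that do not refute $\theta$.

Suppose that $n=n_w(1/5,\delta)$ is finite. Run the learner and answer $0$ if its output is within $1/5$ of a word in $\Theta_0$, and $1$ otherwise. For $j\in\{0,1\}$ and $\theta\in\Theta_j$, this test answers $j$ with probability at least $1-\delta$ under $\mu_\theta^n$.

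We first use the second moment method \cite{IS}. Given the pair shown, the densities $r_\theta$ are independent. Hence
\[
\E_\mu[r_\theta r_{\theta'}]=1\quad(\theta\ne\theta'),\qquad
\E_\mu[r_\theta^2]\le1+\frac{2}{w(k-1)}.
\]
Let $Q_j$ be the average of $\mu_\theta^n$ over $\theta\in\Theta_j$. By assumption 2, either $Q_j=\mu^n$ or
\[
\chi^2(Q_j\|\mu^n)=\frac1{|\Theta_j|^2}\sum_{\theta,\theta'\in\Theta_j}\Big(\E_\mu[r_\theta r_{\theta'}]^n-1\Big)\le\exp\Big(\frac{2n}{w(k-1)}-H\Big).
\]
If $n\le w(k-1)(H-2)/2$, this is at most $e^{-2}$, so each $Q_j$ is within total variation distance $1/(2e)$ of $\mu^n$. But the test shows that $Q_0$ and $Q_1$ are at distance at least $1-2\delta\ge1/2>1/e$. Therefore $n>w(k-1)(H-2)/2\ge wkH/16$.

Next fix $\theta\in\Theta_0$ and $\theta'\in\Theta_1$. Both densities are at least $1$ outside a set of $\mu$-probability at most $4/(wk)\le1/2$. The two error probabilities of the test sum to at least the common mass of $\mu_\theta^n$ and $\mu_{\theta'}^n$, so
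\[ 2\delta\ge(1-4/(wk))^n\ge e^{-8n/(wk)}. \]
Since $\delta\le1/4$, this gives $n\ge wk\ln(1/\delta)/16$. Average the two bounds. \qed
\end{proof}

\subsubsection{Three Labels}
\begin{proof}[Theorem~\ref{thm:lower}(a)]
By decreasing $\gamma$ we may assume that $1/\gamma$ is an integer. Let $d$ be a large multiple of it. Put $\Y_i=\{0,1,2\}$ for $i\le\gamma d$ and $\Y_i=\{0,1\}$ otherwise, so that there are $(2+\gamma)d$ pairs $(i,y)$ with $y\in\Y_i$. Fix an integer $\ell$ with $3(2/3)^\ell\le\gamma/16$, and let $\beta=\gamma^2/(256\ell)$.

\emph{The words.} Draw $2\lceil e^{\beta d}\rceil$ words independently and uniformly from $\prod_i\Y_i$. By Hoeffding's inequality, two given words are within distance $2/5$ with probability at most $e^{-d/50}$. Any $\ell$ given words omit some label of $\Y_i$ at position $i$ with probability at most $\gamma/16$. They therefore do so at more than $\gamma d/8$ positions with probability at most $e^{-\gamma^2d/128}$. At each such position they omit at most two labels. For large $d$, a union bound gives a set $\Theta$ of $2\lceil e^{\beta d}\rceil$ words such that
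\begin{itemize}
\item any two words are at distance more than $2/5$;
\item any $\ell$ words together have at least $(2+3\gamma/4)d$ distinct pairs.
\end{itemize}
Let $F_\theta=\{(i,y):y\ne\theta_i\}$.

\emph{Hardness at $w\ge2+\gamma$.} Split $\Theta$ into equal halves $\Theta_0,\Theta_1$. We have $|V|\le(2+\gamma)d$ and $|V\cap F_\theta|\le(1+\gamma)d\le2d$. Lemma~\ref{lem:hide} gives
\begin{equation}\label{eq:a}
n_w(1/5,\delta)\ge\tfrac{wk}{32}(\beta d+\ln(1/\delta)).
\end{equation}

\emph{Learning at $w=2$.} Let the concept have type $\theta$. Draw $Bd$ examples, where $B$ is an integer constant. Call a pair \emph{frequent} if it is shown more than $B/(2+\gamma/2)$ times. Fewer than $(2+\gamma/2)d$ pairs are frequent. List the words that have at most $\gamma d/(4\ell)$ infrequent pairs. The list has fewer than $\ell$ words, because $\ell$ listed words would supply at least $(2+3\gamma/4)d-\gamma d/4$ frequent pairs.

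The number of clean examples showing a given pair of $\theta$ is binomial with mean $B/2$. By Chebyshev's inequality we can choose $B$, depending only on $\gamma$, so that this pair is infrequent with probability at most $\gamma/(32\ell)$. By Markov's inequality, $\theta$ is then listed with probability at least $7/8$.

Now draw $\lceil5k\ln(8\ell)\rceil$ fresh examples and delete the listed words that they refute. The word $\theta$ is never refuted. Each example refutes any given other word with probability at least $\frac12\cdot\frac25\cdot\frac1k$. So with probability at least $7/8$, all other listed words are deleted. Returning a surviving word gives error $0$ with probability at least $3/4$.

The learner uses $O(d+k)$ examples. Take $k=d$ as large as possible subject to this number being at most $m$. Then $d=\Omega(m)$, and \eqref{eq:a} proves the claim. \qed
\end{proof}

\subsubsection{Superlinear Growth in $w$}
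\begin{proof}[Theorem~\ref{thm:lower}(b)]
Let $s=\lceil1/\epsilon\rceil$ and $\ell=33s$. For $w<2^{4\ell}+1$ the factor $\ln w$ is bounded and part (a) suffices. For larger $w$, let $b$ be a positive multiple of $2\ell$, let $d=sb$, and let $\Y=\{0,1,2,\dots\}$.

\emph{The words.} Go through the strings of $b$ positive integers in order of their largest entry. Keep a string if it agrees with each previously kept string in fewer than $b/(2\ell)$ positions. Every string in $[q]^b$ then agrees in at least $b/(2\ell)$ positions with some kept string in $[q]^b$. One kept string accounts for at most $2^bq^{b-b/(2\ell)}$ strings in this way. Hence, for $q\ge2^{4\ell}$, the number of kept strings in $[q]^b$ is at least
\[ 2^{-b}q^{b/(2\ell)}\ge q^{b/(4\ell)}. \]
Let $\Theta$ consist of the zero word and of all kept strings, padded with ones to length $d$. Put $F_\theta=\emptyset$ for the zero word and $F_\theta=[d]\times\{0\}$ for the others. Nonzero words are at distance $1$ from the zero word and within $1/s\le\epsilon$ of one another.

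\emph{Hardness at $w$.} Let $q=\lfloor w\rfloor-1$. Let $\Theta_0$ consist of the zero word, and let $\Theta_1=\Theta\cap[q]^d$. Then $|V|\le(q+1)d\le wd$ and $|V\cap F_\theta|\le d$. Lemma~\ref{lem:hide} applies with $H=\frac{b}{4\ell}\ln q$. Since $q\ge\sqrt w$, it gives
\begin{equation}\label{eq:b}
n_w(1/5,\delta)\ge\tfrac{wk}{32}\big(\tfrac{b}{8\ell}\ln w+\ln(1/\delta)\big).
\end{equation}

\emph{Learning at $w=2$.} Draw $8d$ examples, and list the nonzero words for which at least half of the first $b$ pairs are shown. The list has fewer than $\ell$ words. Otherwise the number of distinct pairs shown would be at least
\[ \frac{\ell b}2-\binom\ell2\frac b{2\ell}\ge\frac{\ell b}4>8d. \]
Draw $\lceil2k\ln(8\ell)\rceil$ fresh examples and delete the listed words that they refute. Return a surviving word if there is one, and the zero word otherwise.

Suppose that the concept has a nonzero type $\theta$. Each pair of $\theta$ is missed in the first stage with probability at most $e^{-4}<1/16$. By Markov's inequality, $\theta$ is listed with probability at least $7/8$. It then survives, so the output is nonzero and has error at most $\epsilon$.

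Suppose instead that the type is the zero word. Each fresh example refutes a given listed word with probability at least $1/(2k)$. With probability at least $7/8$ nothing survives, and the error is $0$.

The learner uses $O(b+k)$ examples. Take $k=b$ as large as possible subject to this number being at most $m$, and apply \eqref{eq:b}. The task does not depend on $w$. \qed
\end{proof}

\subsection{Binary Labels and Running Time}
Theorem~\ref{thm:lower}(a) uses its third label to make the imitation of all words cost more than $w=2$. With two labels we obtain a smaller jump, which is still polynomial.

\begin{proposition}\label{prop:bin}
For all large $N$ there is a binary task with $n_2(0)\le12N^{2/3}$ and
\[ n_w(1/5)\ge\frac{wN}{528\lceil\ln N\rceil^4}\qquad\text{for all }w\ge12. \]
Thus $m$ examples at $w=2$ can become $\Omega(wm^{3/2}/\log^4m)$.
\end{proposition}
\begin{proof}
The argument is given in Appendix 1.
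\end{proof}

The guarantees of \cite{PGL} bound running time as well as sample size. For running time, no value of $w$ plays the role of $2$. Below, \emph{efficient} means that the learner and its hypothesis run in time polynomial in $1/\epsilon$, $1/\delta$ and a size parameter $\lambda$.

\begin{proposition}\label{prop:time}
Assume that injective one-way functions exist, and let $q$ be a prime. There is a family of tasks with $q$ labels that is efficiently learnable at every fixed $w<q$, but not at $w=q$. The targets are uniform on finite domains. The concepts have $2\lambda$-bit descriptions and can be evaluated in polynomial time.
\end{proposition}
\begin{proof}
The argument is given in Appendix 2.
\end{proof}

\section{Pairwise Mixing for Arbitrary Distributions}
We now show that Theorem~\ref{thm:lower}(b) is the worst that can happen. The algorithm estimates no densities, so it needs neither discreteness nor a variance bound.

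\begin{theorem}\label{thm:upper}
Consider any task, and let $m\ge1$ be an integer with $n_2(\epsilon)\le m$. Then for all $w\ge2$ and $\delta\in(0,1)$,
\[ n_w(2\epsilon,\delta)\le100\,wm\,\big(m\ln(3w)+\ln(2/\delta)\big). \]
\end{theorem}

\subsubsection{Description of the Algorithm}
Let $\A$ be a learner witnessing $n_2(\epsilon)\le m$. Set
\[ L=\big\lceil32\big(m\ln(3w)+\ln(2/\delta)\big)\big\rceil,\qquad K=m(L+1),\qquad M=\lceil2wK\rceil. \]
\begin{enumerate}
\item Draw labeled examples $z_1,\dots,z_M$ from the source.
\item For $K$-element sets $I,J\subseteq[M]$, let $\A(I,J)$ be the random output of $\A$ on $m$ examples generated independently as follows. A fair coin selects $I$ or $J$, an index $i$ is drawn uniformly from the selected set, and $z_i$ is used.
\item Say that $(I,h)$, with $h\in\Cc$, \emph{passes} if
\[ \Pr\big[\dist(\A(I,J),h)\le\epsilon\big]>1/2\quad\text{for every $K$-element set }J. \]
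The sample is held fixed in this probability. Return the concept $h$ of any pair that passes, or an arbitrary concept if none does.
\end{enumerate}

\subsubsection{Correctness of the Algorithm}
Let $c$ be the true concept. We compare two candidates through an object that is close to both, as in the resilience arguments of robust statistics \cite{SCV}.

\begin{claim}
If $(I^*,c)$ passes for some $I^*$, then the output has error at most $2\epsilon$.
\end{claim}
\begin{proof}
Let $(I,h)$ pass. Because the coin is fair, $\A(I,I^*)$ and $\A(I^*,I)$ have the same law. A hypothesis with this law is within $\epsilon$ of $h$ with probability more than $1/2$, and within $\epsilon$ of $c$ with probability more than $1/2$. Some hypothesis has both properties, so $\dist(h,c)\le2\epsilon$. \qed
\end{proof}

\noindent This is where the value $w=2$ enters: either half of an equal mixture can be regarded as its clean part.

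\subsubsection{Bounding the Failure Probability of All Mixtures}
It remains to find $I^*$. The set $J$ may depend on the whole sample, and there are too many sets for a union bound. We instead control a single average over $m$-tuples of indices.

\begin{lemma}\label{lem:pass}
With probability at least $1-\delta$, there are at least $K$ clean examples and $(I^*,c)$ passes, where $I^*$ indexes the first $K$ of them.
\end{lemma}
\begin{proof}
The number of clean examples has mean at least $2K$. By Chernoff's inequality it is below $K$ with probability at most $e^{-K/4}\le\delta/2$. Condition on a set of at least $K$ clean positions. The examples remain independent, and those in $I^*$ are labeled draws from $\DT$.

For $m$-tuples $a,b$ of examples, consider running $\A$ with its $r$th example equal to $a_r$ or $b_r$ according to independent fair coins. Let $g(a,b)\in[0,1]$ be the probability that its error exceeds $\epsilon$. Let $\bar g(b)=\E_a\,g(a,b)$, where $a$ consists of $m$ fresh labeled draws from $\DT$. For $\mathbf j\in[M]^m$ write $z_{\mathbf j}=(z_{j_1},\dots,z_{j_m})$. We must show that, for all $J$,
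\begin{equation}\label{eq:goal}
\E_{\mathbf j\in J^m}\,\E_{\mathbf i\in(I^*)^m}\,g(z_{\mathbf i},z_{\mathbf j})<1/2.
\end{equation}

Fix any outcome of the sample and any $J$. The equal mixture of $\DT$ and the empirical distribution of the inputs indexed by $J$ is a $2$-bounded source, and all its examples are labeled by $c$. The guarantee of $\A$ therefore gives
\begin{equation}\label{eq:ideal}
\E_{\mathbf j\in J^m}\,\bar g(z_{\mathbf j})\le1/4.
\end{equation}

Now fix $\mathbf j\in[M]^m$. Let $U_{\mathbf j}$ be the average of $g(z_{\mathbf i},z_{\mathbf j})$ over the tuples $\mathbf i\in(I^*)^m$ whose entries are distinct and do not occur in $\mathbf j$. The fraction of tuples excluded is at most $2m^2/K\le1/16$. Hence
\begin{equation}\label{eq:coll}
\E_{\mathbf i\in(I^*)^m}\,g(z_{\mathbf i},z_{\mathbf j})\le U_{\mathbf j}+1/16.
\end{equation}

Put $\Delta_{\mathbf j}=U_{\mathbf j}-\bar g(z_{\mathbf j})$. We bound it by Hoeffding's argument for U-statistics \cite{Hoe}. At least $K-m=mL$ indices of $I^*$ do not occur in $\mathbf j$. For each ordering of these indices, cut the first $mL$ into $L$ consecutive tuples $\mathbf i$, and take the mean of $g(z_{\mathbf i},z_{\mathbf j})$ over them. Given $z_{\mathbf j}$, this is a mean of $L$ independent $[0,1]$-valued variables with expectation $\bar g(z_{\mathbf j})$. Its average over all orderings is $U_{\mathbf j}$. Jensen's inequality and Hoeffding's lemma give $\E\,e^{\tau\Delta_{\mathbf j}}\le e^{\tau^2/(8L)}$ for every $\tau$.

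Take $\tau=L/2$. By Markov's inequality, with probability at least $1-\delta/2$,
\[ \sum_{\mathbf j\in[M]^m}e^{L\Delta_{\mathbf j}/2}\le\frac2\delta\,M^me^{L/32}. \]
On this event, Jensen's inequality and $M\le3wK$ show that every $J$ satisfies
\[
\exp\Big(\frac L2\,\E_{\mathbf j\in J^m}\Delta_{\mathbf j}\Big)
\le K^{-m}\sum_{\mathbf j\in[M]^m}e^{L\Delta_{\mathbf j}/2}
\le\frac2\delta(3w)^me^{L/32}\le e^{L/16}.
\]
So $\E_{\mathbf j\in J^m}\Delta_{\mathbf j}\le1/8$. Together with \eqref{eq:ideal} and \eqref{eq:coll}, this bounds the left side of \eqref{eq:goal} by $\frac14+\frac18+\frac1{16}<\frac12$. \qed
\end{proof}

\subsubsection{Algorithm Complexity}
We have $L+1\le33(m\ln(3w)+\ln(2/\delta))$ and $M\le3wm(L+1)$. With the claim and Lemma~\ref{lem:pass}, this proves Theorem~\ref{thm:upper}. Step 3 is an exhaustive search. Under the assumption of Proposition~\ref{prop:time}, no reduction of this kind can be efficient in general.

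Combining Theorem~\ref{thm:upper} with Proposition~\ref{prop:thr} and Theorem~\ref{thm:lower}(b) gives the result announced in the introduction.

\begin{corollary}
Every task that is learnable at $2$ is learnable at every $w$, and this is false if $2$ is replaced by a smaller number. Moreover, fix $\gamma>0$ and $\epsilon\in(0,1/10]$. For all large $m$, all $w\ge2+\gamma$ and all $\delta\le1/4$,
\[ \sup_{\text{tasks with }n_2(\epsilon)\le m}n_w(2\epsilon,\delta)=\Theta\big(wm\,(m\ln w+\ln(1/\delta))\big). \]
\end{corollary}

\section{Conclusion}
As far as sample size is concerned, the distribution-free hypothesis of \cite{PGL} can be replaced by learnability of the given target at weight ratio $1/2$. The ratio used by Ben-David and Urner is thus the decisive one: any task made unlearnable by a bounded shift is already unlearnable there. Beyond it, the worst-case data burden at constant confidence is of order $m^2w\log w$.

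We have not determined the price for every label space. With binary labels, the exponent of $m$ lies between $3/2$ and $2$. Our example for the factor $\log w$ uses a number of labels that grows with $w$, and we do not know whether that factor is needed for a fixed label set. The constant in our lower bound depends on $\epsilon$ and $\gamma$, and the best such dependence is also open.

\section*{Appendix 1:}
\begin{proof}[Proposition~\ref{prop:bin}]
Let $\DT$ be uniform on $[0,1]$. Let $\Cc$ consist of the binary functions that equal a constant $b\in\{0,1\}$ on all but at most $N$ points of $[0,1]$.

\emph{Learning at $w=2$.} Draw $n=\lceil11N^{2/3}\rceil\le N$ examples. Let $V_y$ be the number of distinct points of $[0,1]$ seen with label $y$, and return the constant $y$ with the larger $V_y$.

Clean examples are almost surely distinct and labeled $b$, so $\E V_b\ge n/2$. At most $N$ points of $[0,1]$ have the other label, and their total source mass is at most $1/2$. By concavity and the Bonferroni inequalities,
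\[
\E V_{1-b}\le N\Big(1-\big(1-\tfrac1{2N}\big)^n\Big)
\le\frac n2-\frac{n(n-1)}{8N}\Big(1-\frac n{6N}\Big)\le\frac n2-\frac{n^2}{20N}.
\]
Changing one example changes $V_b-V_{1-b}$ by at most $2$. By McDiarmid's inequality, this difference is nonpositive with probability at most $\exp(-n^3/(800N^2))<1/4$.

\emph{Hardness at $w\ge12$.} This half uses the moment matching method from support size estimation \cite{RRSS,WY}. Let $L=\lceil\ln N\rceil$ and $K=N/(22L^4)$. For $r\in[L]$ put
\[ v_r=(r/L)^4,\qquad a_r=\prod_{s\in[L]\setminus\{r\}}\frac{s^4}{s^4-r^4}. \]
The $a_r$ are the Lagrange weights for evaluating at $0$ from the nodes $v_r$. Hence
\begin{equation}\label{eq:lag}
\sum_ra_rv_r^{j-1}=\mathbf 1[j=1]\qquad(1\le j\le L).
\end{equation}
Also
\[
|a_r|=\frac{2(L!)^2}{(L-r)!\,(L+r)!}\prod_{s\ne r}\frac{s^2}{s^2+r^2}\le2\cdot2^{-(r-1)},
\]
so $\sum_r|a_r|\le4$.

Given $b$, build a random concept and measure as follows. Independently for each $r$, scatter a Poisson number of uniform points in $[0,1]$, with mean $K|a_r|e^{v_r}/v_r$, and give each of them weight $v_r$. Label these points $1-b$ if $a_r>0$, and label all other points of $[0,1]$ by $b$. Let $\Lambda$ be the sum of $K\DT$, the weighted points, and mass $(w-12)K$ at $\star$.

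The number of scattered points is Poisson with mean at most $4eKL^4<N/2$. Their total weight has mean and variance at most $4eK<10.9K$. So with probability $1-o(1)$, the concept lies in $\Cc$ and $\Lambda$ has total mass at most $wK$. In that case the normalization of $\Lambda$ is a $w$-bounded source. All $o(1)$ terms refer to $N\to\infty$ and are uniform in $w$.

Observe a labeled Poisson process of intensity $\Lambda$, in random order. Given $\Lambda$ and the number of observations, this is an independent sample from the normalization of $\Lambda$. The expected number of observations is at least $(w-11)K\ge wK/12$, so there are at least $wK/24$ with probability $1-o(1)$. If $n_w(1/5)\le wK/24$, we could therefore recover either value of $b$ with probability $3/4-o(1)$.

By Poisson thinning, the points of $[0,1]$ seen exactly $j$ times with a given label form a uniform Poisson process. These processes are independent of one another and of the count at $\star$. Their expected sizes for the labels $1-b$ and $b$ are, respectively,
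\[
\frac K{j!}\sum_{a_r>0}a_rv_r^{j-1}\qquad\text{and}\qquad
K\,\mathbf 1[j=1]-\frac K{j!}\sum_{a_r<0}a_rv_r^{j-1}.
\]
By \eqref{eq:lag} these are equal for $j\le L$. Their sum over all $j>L$ is at most $4K/L!=o(1)$. The laws of the observations for $b=0$ and $b=1$ are thus at total variation distance $o(1)$, a contradiction. Hence $n_w(1/5)>wK/24=wN/(528L^4)$. \qed
\end{proof}

\section*{Appendix 2:}
\begin{proof}[Proposition~\ref{prop:time}]
Let $\Y=\{0,\dots,q-1\}$, and let $f:\{0,1\}^\lambda\to\{0,1\}^p$ be injective and one-way. We use two known results.
\begin{itemize}
\item One-way functions yield pseudorandom permutations $\pi_\sigma$ of $\{0,1\}^{2\lambda}$, with keys $\sigma\in\{0,1\}^\lambda$, that can be computed and inverted efficiently given the key \cite[Chapter 3]{Gol}.
\item There is a polynomial-time encoding $\mathrm{Enc}:\{0,1\}^\lambda\to\Y^d$ with a polynomial-time list decoder. Given a word, the decoder lists all messages whose encodings agree with it in at least a $1/q+1/\lambda$ fraction of positions \cite{GS}.
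\end{itemize}
By repeating the encoding and decoding each copy separately, we may assume that $d\ge\lambda p$.

Let $\X=[d+p]\times\{0,1\}^{2\lambda}$, with the uniform target. For $\kappa\in\{0,1\}^\lambda$, let $\theta^\kappa$ be $\mathrm{Enc}(\kappa)$ followed by $f(\kappa)$. Define $c_{\kappa,\sigma}(i,t)=y$ if $i\le d$ and the first $\lambda$ bits of $\pi_\sigma^{-1}(t)$ are the binary expansion of a label $y$. Otherwise let $c_{\kappa,\sigma}(i,t)=\theta^\kappa_i$. For each $i$, the first case covers at most a $q2^{-\lambda}$ fraction of the strings $t$.

\emph{Learning at $w<q$.} Fix $w'\in(w,q)$ and let $\lambda$ be large. For $i\le d$, let $S_i$ be the set of labels $y$ for which the pair $(i,y)$ has empirical frequency at least $1/(w'd)$. Then $\sum_i|S_i|\le w'd$. Each pair $(i,\theta_i^\kappa)$ has source probability at least $(1-o(1))/(wd)$. So with polynomially many examples, with probability at least $1-\delta$, every $S_i$ contains $\theta_i^\kappa$ and every bit of $f(\kappa)$ is observed.

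Form $q!$ words, letting the $r$th word take element number $r\bmod|S_i|$ of $S_i$ at position $i$. Their average agreement with $\mathrm{Enc}(\kappa)$ is
\[ \frac1d\sum_{i\le d}\frac1{|S_i|}\ge\frac1{w'}>\frac1q+\frac1\lambda. \]
List decoding all of these words produces $\kappa$, which we recognize by its image under $f$. Returning $c_{\kappa,\sigma'}$ for any $\sigma'$ gives error at most $2q2^{-\lambda}$.

If $\epsilon$ is smaller than this, or if $\lambda$ is bounded, the number $2^{2\lambda}$ of concepts is polynomial in $1/\epsilon$. We then search for a concept consistent with $O(w(\lambda+\ln(1/\delta))/\epsilon)$ examples. By a union bound, with probability at least $1-\delta$ every such concept has error at most $\epsilon$.

\emph{Hardness at $w=q$.} Choose $\kappa$ and $\sigma$ uniformly. The source picks $i$ uniformly. If $i>d$, it picks $t$ uniformly. If $i\le d$, it first picks a uniform label $y$. It then takes $t$ uniform if $y=\theta^\kappa_i$, and otherwise takes $t=\pi_\sigma(v)$ for a uniform string $v$ whose first $\lambda$ bits encode $y$. This source is $q$-bounded. When $i\le d$, the label of the example is $y$ except with probability at most $q2^{-\lambda}$.

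Replace $\pi_\sigma$ by a random permutation. In a sample of polynomial size, the strings $t$ are then within negligible statistical distance of independent uniform strings, even given all the pairs $(i,y)$. Hence, even given $\kappa$, the real sample is computationally indistinguishable from the following one. The input $(i,t)$ is uniform, and the label is uniform if $i\le d$ and is the appropriate bit of $f(\kappa)$ if $i>d$. This sample can be generated from $f(\kappa)$ alone.

Suppose that an efficient learner exists, and run it with $\epsilon=1/(5(d+p))$ and $\delta=1/4$. When it succeeds on the real sample, its hypothesis equals $\theta_i^\kappa$ on at least $3/4$ of the strings $t$, for every $i$. Majority votes over random $t$, followed by decoding, recover $\kappa$. So $\kappa$ is recovered with probability $3/4-o(1)$. The same must hold on the sample generated from $f(\kappa)$, which inverts $f$. \qed
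\end{proof}

\end{document}
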